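# Inference of dense Kinetic Ising Models with missing data by bond decoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of a Kinetic Ising Model from one trajectory of length $T$ in which spin $j$ is recorded independently with probability $p_j$. We show that the missing values can be treated exactly. For first and second moments, erasing a spin is equivalent to decorating its bond $w_j$ with an auxiliary spin of coupling $\ell_j$, where $\sinh\ell_j=\sinh w_j/\sqrt{p_j}$. This yields a polynomial-time algorithm that needs neither a mean field approximation nor mixing. With the $p_j$ bounded below, we obtain two optimal rates.

First, every network of $N$ spins with bounded operator norm and bounded fields is learned to any fixed mean squared error per row in $O(N)$ time steps, from any initial state. This covers Sherrington–Kirkpatrick couplings at every fixed temperature. For $CN\le T\le e^{c\sqrt N}$ the minimax error of this class is of order $1/\log^2(T/N)$, as it is with complete data.

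Second, take an observed spin with many weak couplings, whose inputs fluctuate enough and may be driven by an arbitrary hidden network. For large $T/N$, the minimax squared error of its couplings is of order $\sqrt V e^{V/2}\,T^{-1}\sum_j p_j^{-1}$, where $V\ge1$ is an attainable bound on $\sum_j w_j^2(1-p_j)/p_j$.

## I. Introduction

Ising models serve both to generate collective behaviour from given interactions and to recover interactions from data. For binary time series, such as spike trains or the decisions of traders, the standard tool for the second task is the Kinetic Ising Model. With a complete record, its inference is one logistic regression per spin. With an incomplete record, the likelihood becomes a sum over all unobserved histories.

Dunn and Roudi [1] approximated this sum when some spins are never seen. Campajola, Lillo and Tantari [2] extended the approximation to spins seen intermittently, each with its own probability. Their simulations on dense Gaussian networks show three difficulties:

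- The inference fails when the observed fraction is $0.2$ or less.
- Rarely observed spins damage even the couplings between frequently observed ones.
- For symmetric couplings the error rises in the spin glass phase, which they attribute to parameters that cannot be told apart.

It is natural to ask which of these belong to the problem and which to the approximation.

Rigorous methods are known in neighbouring settings. Goel, Kane and Klivans [3] learn equilibrium models from independent samples with missing entries, at a cost exponential in the $\ell_1$ norm of a row of couplings. In the dense networks of [2] that norm is of order $\sqrt N$. Mark, Raskutti and Willett [4] treat thinned event data with $\ell_1$ norm at most one and observed fraction above $1/\pi$. Dense spin glasses can be learned from complete samples [5, 6], but simply imputing the missing covariates does not give a consistent logistic regression [7].

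The closest methods are those of [3] and of Ray Choudhury et al. [8], who treat logistic regression with missing covariates of unknown law. Both use an exponential loss, because it factorizes over coordinates. For dense networks this loss is itself an obstacle. If $g$ is the true local field and $u$ a trial one, its second moment is $\cosh(g-2u)/\cosh g$, which can reach $e^{c\sqrt N}$.

We construct an exactly unbiased score whose second moment is bounded uniformly in the local fields. The missing data enter through the factor

$$\Gamma=\prod_j\Big(1+\frac{1-p_j}{p_j}\tanh^2J_{ij}\Big)^{1/2}.$$

For networks with bounded operator norm and bounded fields, it follows that learning in $O(N)$ steps has no threshold in the observed fraction, the temperature or the symmetry of the couplings (Theorem 2). For a spin with weak couplings and fluctuating inputs that may be driven by hidden spins, we find the cost of heterogeneous missing data up to constants that do not depend on the $p_j$ (Theorem 3).

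Several ingredients are classical. Bond decoration goes back to Syozi and Fisher [9]. Our score is an analogue, for erasures, of the conditional score of Stefanski and Carroll for Gaussian measurement error [10]. Coordinatewise unbiased estimation is used in [3], and the second-moment correspondence between erasures and noise is standard under the uniform measure [11]. The optimization is stochastic approximation, as in [12], and the passage from prediction error to parameter error follows the strategy of [5]. To our knowledge, the new element is Lemma 1, which holds at every configuration and gives both the algorithm and the matching lower bound of Theorem 3.

Section II derives the method, Section III gives its guarantees and Section IV concludes. The longer calculations are in the Appendices.

## II. Solving the inverse problem by decorating the bonds

The spins $y(t)\in\{\pm1\}^N$ evolve according to

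$$P[y(t+1)\mid y(t)]=\prod_i\frac{e^{y_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g_i(t)=h_i+\sum_jJ_{ij}y_j(t).\tag{1}$$

The record is $s_j(t)=\xi_j(t)y_j(t)$ for $0\le t\le T$. The masks $\xi_j(t)$ are independent Bernoulli variables with means $p_j>0$, independent of the spins. The $p_j$ are known until Section III D. We write $\mathcal F_t$ for the history of all spins and masks up to time $t$. Constants $c,C$ are absolute unless subscripts show their dependence, and $\|\cdot\|$ is the Euclidean norm.

Consider one transition of one spin, the *target*. Let $x\in\{\pm1\}^N$ be its inputs and $s_j=\xi_jx_j$ their record. Let $y$ be its new value, with mask $\xi'$ of mean $p'$. The true parameters $\theta^*=(h^*,w^*)$ give the field $g=h^*+w^*\cdot x$. Trial parameters $\theta=(h,w)$ give $u=h+w\cdot x$.

Define $\ell_j$ and $b_j$ by

$$\sinh\ell_j=\frac{\sinh w_j}{\sqrt{p_j}},\qquad b_j=\sqrt{p_j}\,\frac{\cosh\ell_j}{\cosh w_j}.\tag{2}$$

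They satisfy

$$b_j\tanh\ell_j=\tanh w_j,\qquad b_j^2=p_j+(1-p_j)\tanh^2w_j\in[p_j,1].\tag{3}$$

Put $v_j=(1-p_j)/p_j$ and

$$V(w)=\sum_jv_jw_j^2,\qquad \Gamma(w)=\prod_j\frac{\cosh\ell_j}{\cosh w_j}=\prod_j\sqrt{1+v_j\tanh^2w_j}\le e^{V(w)/2}.\tag{4}$$

We place an auxiliary spin $\sigma_j$ on the bond from $x_j$ to $y$, and set

$$Q_x(\sigma)=\prod_j\frac{1+b_jx_j\sigma_j}{2},\qquad L=h+\ell\cdot\sigma .$$

By (3), summing over the auxiliary spins restores the original bonds:

$$\mathbb E_{Q_x}e^{yL}=e^{yh}\prod_j\cosh\ell_j\,(1+yx_j\tanh w_j)=\Gamma e^{yu}.\tag{5}$$

Hence $Q_{x,y}=Q_x\,e^{y(L-u)}/\Gamma$ is a product probability measure. Its means are

$$m_j=\frac{b_jx_j+y\tanh\ell_j}{1+yx_j\tanh w_j}.$$

We cannot sample this measure, since it depends on the missing inputs. We can, however, compute

$$z_j=\begin{cases}x_j/b_j&\text{if }x_j\text{ is observed},\\ y\tanh\ell_j&\text{if }x_j\text{ is missing}.\end{cases}\tag{6}$$

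For a function $f$ on $\{\pm1\}^N$, let $\tilde f(z)=\sum_\sigma f(\sigma)\prod_j(1+z_j\sigma_j)/2$ be its multilinear extension.

**Lemma 1.** *For all $\theta$, $x$, $y$ and $f$, the averages over the masks satisfy*

$$\mathbb E_\xi\tilde f(z)=\mathbb E_{Q_{x,y}}f,\qquad \mathbb E_\xi\big[\tilde f(z)^2\big]=\mathbb E_{Q_{x,y}}\big[f^2\big].$$

*Proof.* Drop the index $j$ and write $t=\tanh\ell$. By (3), $b^2=p+(1-p)b^2t^2$. Therefore

$$\mathbb Ez^2=p/b^2+(1-p)t^2=1 .$$

Using this identity,

$$\big(px/b+(1-p)yt\big)(1+xybt)=bx+yt,$$

which says that $\mathbb Ez=m$. So the independent variables $z_j$ have the same first two moments as the independent spins $\sigma_j$. The polynomials $\tilde f$ and $\tilde f^{\,2}$ have degree at most two in each variable, and the claim follows. ∎

We apply the lemma to the residual of the decorated model,

$$f(\sigma)=y-\tanh L=y\,e^{-yL}\operatorname{sech}L .$$

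Let $z^{(j)}$ be $z$ with $z_j$ replaced by $m_j$. Define the score $G\in\mathbb R^{N+1}$ by

$$G_0=\Gamma\,\frac{\xi'}{p'}\,\tilde f(z),\qquad G_j=\Gamma\,\frac{\xi'}{p'}\,\frac{s_j}{p_j}\,\tilde f(z^{(j)}).\tag{7}$$

This is a function of the record: $G$ vanishes unless $y$ is observed, and $G_j$ vanishes unless $x_j$ is observed too. Set

$$\psi=\mathbb E_{Q_x}\operatorname{sech}L,\qquad S=\frac1{p'}\Big(1+\sum_j\frac1{p_j}\Big),\qquad \mathcal D=(u-g)(\tanh u-\tanh g).$$

The quantity $\mathcal D$ is the symmetrized Kullback–Leibler divergence between the true and trial laws of $y$ given $x$.

**Lemma 2.** *For all $\theta,\theta^*$ and $x$,*

$$\mathbb E[G\mid x]=\psi\cosh u\,(\tanh g-\tanh u)\,(1,x),\tag{8}$$

$$\mathbb E\big[\|G\|^2\mid x\big]\le 2S\Gamma\psi+S\Gamma\,\psi\cosh u\;\mathcal D .\tag{9}$$

*Proof.* The definition of $Q_{x,y}$ gives $\Gamma\,\mathbb E_{Q_{x,y}}f=ye^{-yu}\psi$. Since $f^2\le2yf$, we also have $\Gamma\,\mathbb E_{Q_{x,y}}f^2\le2e^{-yu}\psi$.

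The quantity $\tilde f(z^{(j)})$ is the average of $\tilde f(z)$ over $\xi_j$, so it does not depend on $\xi_j$. With $x_0=p_0=1$, Lemma 1 and Jensen's inequality give

$$\mathbb E[G_j\mid x,y]=x_j\,ye^{-yu}\psi,\qquad \mathbb E[G_j^2\mid x,y]\le\frac{2\Gamma\psi\,e^{-yu}}{p'p_j}.$$

Let $d=u-g$. Averaging over $y$,

$$\mathbb E\,ye^{-yu}=-\frac{\sinh d}{\cosh g},\qquad \mathbb E\,e^{-yu}=\frac{\cosh d}{\cosh g}.$$

To finish, use $\sinh d=\cosh u\cosh g\,(\tanh u-\tanh g)$ and $\cosh d\le1+\frac12d\sinh d$. ∎

Thus the mean of $G$ is the mean complete-data score times a positive weight, whatever the law of the inputs.

The sum defining $\tilde f$ can be evaluated in polynomial time. It is an average under a signed product measure of total variation at most $\prod_jp_j^{-1/2}$. For accuracy $\epsilon$, it therefore suffices to approximate $\tanh$ within $\epsilon'=\epsilon\prod_j\sqrt{p_j}$ on $[-M,M]$, where $M=1+|h|+\|\ell\|_1$. As $\tanh$ is bounded and analytic in a strip, a Chebyshev polynomial approximation of degree $O(M\log(M/\epsilon'))$ does so. The moments of $L$ under the signed measure are the derivatives at $\zeta=0$ of

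$$e^{\zeta h}\prod_j(\cosh\zeta\ell_j+z_j\sinh\zeta\ell_j),$$

and are obtained by multiplying truncated power series. The cost is polynomial in $\log(1/\epsilon)$, so we ignore rounding from now on.

> **Algorithm** (for one target)
>
> - Choose a compact convex set $\mathcal W$ containing $\theta^*$, a point $\theta_1\in\mathcal W$, a lag $\tau\ge1$ and steps $\eta_k$.
> - For $k=1,\dots,n=\lfloor T/(\tau+1)\rfloor$:
>   - compute the score (7) at $\theta_k$ from the transition $t_k\to t_k+1$, where $t_k=k(\tau+1)-1$;
>   - let $\theta_{k+1}$ be the Euclidean projection of $\theta_k+\eta_kG$ on $\mathcal W$.

## III. Guarantees on the inference

We examine three situations:

0. a single target inside an arbitrary network;
1. a whole network of bounded norm, at any temperature and with any symmetry;
2. a target with many weak couplings, for which we find the optimal dependence on the $p_j$.

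### A. Case 0: an arbitrary network

Here the inputs may belong to a larger network with hidden spins, provided that the target is coupled only to the inputs. Let $R$ bound the diameter of $\mathcal W$. Let $\bar\Gamma,B,\Lambda$ be numbers such that

$$\Gamma\le\bar\Gamma,\qquad \Gamma\psi\le B,\qquad \psi\cosh u\ge1/\Lambda\qquad\text{for all }\theta\in\mathcal W\text{ and all }x.\tag{10}$$

One can always take $B=\Lambda=\bar\Gamma$. Indeed $\psi\le1$, while (5) and Jensen's inequality give $\psi\ge1/\mathbb E_{Q_x}\cosh L=1/(\Gamma\cosh u)$.

We say that the inputs are *$(\lambda,\tau)$-exciting* if

$$\mathbb E[\mathcal D\text{ at time }t\mid\mathcal F_{t-\tau}]\ge\lambda\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\mathcal W,\ t\ge\tau.\tag{11}$$

This is a curvature condition on the complete-data likelihood and does not involve the masks.

**Theorem 1.** *Let $\mathcal D_k$ be the value of $\mathcal D$ at step $k$.*

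*(a) If $n\ge R^2S\bar\Gamma$ and $\eta_k=R/\sqrt{nS\bar\Gamma}$, then, with no assumption on the inputs,*

$$\frac1n\sum_{k=1}^n\mathbb E\mathcal D_k\le3R\sqrt{\bar\Gamma^3S/n}.$$

*(b) If (11) holds, let $k_0=\lceil2S\bar\Gamma\Lambda/\lambda\rceil$ and $\eta_k=2\Lambda/(\lambda(k+k_0))$. Then*

$$\mathbb E\|\theta_{n+1}-\theta^*\|^2\le\frac{8B\Lambda^2S}{\lambda^2n}+\frac{k_0^2R^2}{n^2}.$$

*Proof.* The iterate $\theta_k$ is $\mathcal F_{t_k-\tau}$-measurable, so the masks used at step $k$ are fresh and Lemma 2 applies. In both cases $\eta_kS\bar\Gamma\le1$. Let $e_k=\mathbb E\|\theta_k-\theta^*\|^2$. Projection does not increase the distance to $\theta^*$, so (8) and (9) give

$$e_{k+1}\le e_k-(2\eta_k-\eta_k^2S\bar\Gamma)\,\mathbb E[\psi\cosh u\,\mathcal D_k]+2\eta_k^2SB\le e_k-\frac{\eta_k}{\Lambda}\mathbb E\mathcal D_k+2\eta_k^2SB .$$

Summing with $B=\Lambda=\bar\Gamma$ proves (a).

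For (b), we have $\mathbb E\mathcal D_k\ge\lambda e_k$. With $a=k+k_0$, the recursion implies

$$a(a-1)e_{k+1}\le(a-1)(a-2)e_k+8SB\Lambda^2/\lambda^2,$$

which telescopes to the claim. ∎

### B. Case 1: dependency on temperature and symmetry

Let $\mathcal B_\beta$ be the class of models (1) with $\|J\|_{\rm op}\le\beta$, $\max_i|h_i|\le\beta$ and an arbitrary initial law.

**Theorem 2.** *Let $\beta\ge1$, let $p_j\ge p>0$ for all $j$, and put $\kappa=p^{-2}e^{3\beta^2/(2p)}$.*

*(a) There is a polynomial-time estimator such that, for $T\ge C_\beta\kappa N$,*

$$\sup_{\mathcal B_\beta}\frac1N\,\mathbb E\|\hat J-J\|_F^2\le\frac{C_\beta}{\log^2\big(T/(\kappa N)\big)} .$$

*(b) For $CN\le T\le e^{c\sqrt N}$, every estimator, even one given the complete trajectory, satisfies*

$$\sup_{\mathcal B_\beta}\frac1N\,\mathbb E\|\hat J-J\|_F^2\ge\frac{c}{\log^2(T/N)} .$$

In particular, for $C_{\beta,p}N\le T\le e^{c\sqrt N}$ the two bounds agree up to a factor that depends only on $\beta$.

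The Gaussian couplings of [2] have variance $J_1^2/N$ and any correlation between $J_{ij}$ and $J_{ji}$. Splitting $J$ into its symmetric and antisymmetric parts shows that $\|J\|_{\rm op}\le3J_1$ with probability tending to one. The theorem therefore covers the spin glass phase, even if the trajectory never leaves one metastable state.

In place of mixing, the proof uses the thermal noise of a single time step. The following lemma is proved in Appendix A.

**Lemma 3.** *Let the $x_j$ be independent with means $\tanh\gamma_j$, and let $\|w\|,\|w^*\|\le\beta$. Then*

$$\mathbb E\mathcal D\ge c_\beta\,e^{-2|\mathbb Eg|}\sum_j(w_j-w_j^*)^2\operatorname{sech}^2\gamma_j .$$

*Proof of Theorem 2(a).* Run the algorithm for every spin, with $\tau=1$, $\mathcal W=\{|h|\le\beta,\ \|w\|\le\beta\}$ and the steps of Theorem 1(a). We may take $R=3\beta$ and $\bar\Gamma=e^{\beta^2/(2p)}$, and we have $S\le2N/p^2$. With $\alpha=T/(\kappa N)$, each spin $i$ satisfies

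$$\frac1n\sum_k\mathbb E\mathcal D_{i,k}\le C_\beta\,\alpha^{-1/2}.$$

Let $W_k$ be the matrix of the $k$-th iterates of the couplings. Obtain $W_k'$ by projecting each column of $W_k$ on the ball of radius $\beta$. The estimator is $\hat J=n^{-1}\sum_kW_k'$.

Fix $k$ and condition on $\mathcal F_{t_k-1}$, which determines $W_k$. The spins $y_j(t_k)$ are independent with means $\tanh\gamma_j$, where $\gamma=g(t_k-1)$. The conditional mean of $g(t_k)$ is $\bar g=h+J\tanh\gamma$. Both $\gamma$ and $\bar g$ have norm at most $2\beta\sqrt N$.

Call row $i$ *frozen* if $|\bar g_i|>K$, and column $j$ *frozen* if $|\gamma_j|>K$. The total number $F_k$ of frozen rows and columns is at most $8\beta^2N/K^2$.

Lemma 3 controls the entries of $W_k-J$ whose row and column are both unfrozen. Each row of $W_k-J$ has squared norm at most $4\beta^2$. The columns of $J$ have norm at most $\beta$, so the column projection increases no column error and leaves each squared column error at most $4\beta^2$. Hence

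$$\|W_k'-J\|_F^2\le C_\beta e^{4K}\sum_i\mathbb E[\mathcal D_{i,k}\mid\mathcal F_{t_k-1}]+4\beta^2F_k .\tag{12}$$

By convexity,

$$N^{-1}\mathbb E\|\hat J-J\|_F^2\le C_\beta\big(e^{4K}\alpha^{-1/2}+K^{-2}\big).$$

Take $K=\frac1{16}\log\alpha$. ∎

Part (b) is proved in Appendix B. The logarithmic rate is due to frozen spins. If $\mathbb EF_k\le CNe^{-cK^2}$ for all $k$ and $K$, then (12) gives the rate $\alpha^{-1/2+o(1)}$ for the same estimator.

### C. Case 2: dependency on heterogeneous $p_j$

The decoration also determines exactly how much information survives the erasures. Let $U$ be the uniform measure, set $h=0$, and consider the law

$$P_0(x,y)=U(x,y)\,e^{yw\cdot x}\Big/\prod_j\cosh w_j .$$

Suppose that the couplings move in a direction $a$ while the unknown law of the inputs also changes. The complete-data score is then $y\,a\cdot x+k(x)$ for some function $k$. The score of the record is its conditional mean given $(s,y)$, and the efficient information is the least second moment of this conditional mean over $k$.

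**Proposition 1.** *Attach $\sigma\sim Q_{x,y}$ to $(x,y)\sim P_0$. For all $w$, all $p_j>0$ and every function $\phi(x,y)$,*

$$\mathbb E_0\big[\mathbb E_0(\phi\mid s,y)^2\big]=\mathbb E_0\big[\tilde\phi(b\sigma,y)^2\big],\tag{13}$$

*where $b\sigma=(b_j\sigma_j)_j$ and $\tilde\phi$ is the multilinear extension in $x$. The efficient information in direction $a$ equals*

$$\mathbb E_0\Big[\operatorname{sech}^2L\,\Big(\sum_ja_jb_j\sigma_j\Big)^2\Big].$$

*For the $j$-th coordinate direction it is $b_j^2I$, where*

$$I=\frac{\mathbb E_U\operatorname{sech}L}{\prod_j\cosh\ell_j}\le\frac{\max_x\psi}{\Gamma(w)} .\tag{14}$$

*Proof.* Given $y$, the $x_j$ are independent with means $y\tanh w_j$. By (3) and (6), $\mathbb E_0(\phi\mid s,y)=\tilde\phi(bz,y)$. Lemma 1 then gives (13).

The pair $(\sigma,y)$ has density $e^{yL}/\prod_j\cosh\ell_j$ with respect to $U$, so $\mathbb E_0(y\mid\sigma)=\tanh L$. Since all $b_j>0$, the function $\tilde k(b\sigma)$ ranges over all functions of $\sigma$. The minimum of

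$$\mathbb E_0\Big(y\sum_ja_jb_j\sigma_j+\tilde k(b\sigma)\Big)^2$$

is therefore the mean conditional variance of the first term given $\sigma$, as stated. Finally, $\sigma\sim Q_x$ is uniform when $x$ is uniform, and $\prod_j\cosh\ell_j\ge\Gamma$. This gives the inequality in (14). ∎

For weak couplings this information matches Theorem 1(b). Fix $\beta\ge1$ and probabilities $p_1,\dots,p_N\ge p>0$. For $\delta>0$ and $V\ge1$, let

$$\mathcal W=\{(h,w):\ |h|\le\beta,\ \|w\|\le\beta,\ \|w\|_\infty\le\delta,\ V(w)\le V\}.$$

Call $V$ *attainable* if some $w^0$ with $\|w^0\|\le\beta/2$ and $\|w^0\|_\infty\le\delta/2$ has $V(w^0)=V-1$.

Let $\mathcal C_\lambda$ be the class of Kinetic Ising Models, with any initial law, that consist of:

- a target that is always observed and is coupled only to the inputs, with $\theta^*\in\mathcal W$;
- $N$ inputs, observed with probabilities $p_j$, which are $(\lambda,3)$-exciting;
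- any number of hidden spins.

The parameters of the inputs and of the hidden spins are otherwise unrestricted.

**Theorem 3.** *There are $\lambda=\lambda_\beta>0$ and $\delta_{\beta,p}>0$ with the following property. If $N^{-1/2}\le\delta\le\delta_{\beta,p}$, $V$ is attainable and $T\ge C_{\beta,p}N$, then*

$$c\,\frac{\sqrt V\,e^{V/2}}{T}\sum_j\frac1{p_j}\ \le\ \inf_{\hat w}\sup_{\mathcal C_\lambda}\mathbb E\|\hat w-w^*\|^2\ \le\ C_\beta\,\frac{\sqrt V\,e^{V/2}}{T}\sum_j\frac1{p_j}.$$

*The algorithm of Section II attains the upper bound. If the target is observed with probability $p'\ge p$, the upper bound holds with an extra factor $1/p'$.*

The proof uses the following estimate, established in Appendix C.

**Lemma 4.** *If all $p_j\ge p$, $\|w\|\le\beta$ and $\|w\|_\infty\le\delta_{\beta,p}$, then for all $h$ and $x$,*

$$\Gamma(w)\ge\tfrac12e^{V(w)/2},\qquad \frac{c}{\sqrt{1+V(w)}\,\cosh u}\le\psi\le\frac{C}{\sqrt{1+V(w)}} .$$

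*Proof of the upper bound in Theorem 3.* The function $e^{v/2}/\sqrt{1+v}$ is increasing on $v\ge0$. By (4) and Lemma 4, condition (10) holds with

$$\bar\Gamma=e^{V/2},\qquad B=Ce^{V/2}/\sqrt V,\qquad \Lambda=C\sqrt V .$$

Thus $B\Lambda^2\le C\sqrt Ve^{V/2}$. Apply Theorem 1(b) with $\tau=3$. Attainability gives $V\le1+\beta^2/p$, so $k_0\le C_{\beta,p}N$. The second term of that bound is then absorbed by the first once $T\ge C_{\beta,p}N$. ∎

The lower bound is proved in Appendix D.

For couplings of equal size, $w_j^2=J_1^2/N$, we have $V(w)=J_1^2(H-1)$ with $H=N^{-1}\sum_jp_j^{-1}$. The formula then depends on the observation probabilities only through their harmonic mean. At a fixed average probability it is smallest when they are all equal. A group of rarely observed inputs raises $V$ and so multiplies the error of the whole row, in line with the second observation of [2].

For $J_1=1$ and equal probabilities, $e^{V(w)/2}$ is about $1.1$ at $p=0.8$, $7.4$ at $p=0.2$ and $90$ at $p=0.1$. The cost grows steeply but is finite for every $p>0$.

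### D. Additional parameters: unknown observation probabilities

It is enough to know numbers $p_j^0>0$ with $(1+\epsilon)p_j^0\le p_j$ for some $\epsilon\in(0,1]$. These can be read off the observation counts in a separate part of the record. Draw $M_j\sim\mathrm{Bin}(T+1,p_j^0)$ and keep $M_j$ uniformly chosen observations of spin $j$.

To analyse this, generate the true mask as the first $n_j\sim\mathrm{Bin}(T+1,p_j)$ times in a uniformly random ordering. The first $M_j$ times form an exact Bernoulli$(p_j^0)$ mask, and they can be taken as the retained times whenever $M_j\le n_j$. By Chernoff's bound, this holds for all $j$ except with probability at most $2N\exp(-c\epsilon^2T\min_jp_j^0)$. The upper bounds above therefore hold with $p_j^0$ in place of $p_j$, up to the contribution of this event.

## IV. Conclusions

When the masks are independent of the spins, the missing values of a Kinetic Ising Model can be removed from the estimating equations exactly. For networks of bounded norm and bounded fields, neither a small fixed observed fraction nor a spin glass phase prevents learning from $O(N)$ time steps. Heterogeneity has a real cost, which in the setting of Theorem 3 is proportional to $\sqrt Ve^{V/2}\sum_jp_j^{-1}$.

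The lower bound of Theorem 3 allows hidden spins to drive the inputs. We have not shown that the exponential factor is necessary in a network whose spins are all observed at comparable rates, and for typical random couplings it may be avoidable. We have also not treated masks that depend on the spins, or the reconstruction of the missing values themselves.

## Appendix A: Fluctuations of the local field

We prove Lemma 3. Let $d=u-g$. From $\cosh u\le e^{|d|}\cosh g$ and $1-e^{-t}\ge t/(1+t)$ for $t\ge0$,

$$\mathcal D=\frac{d\sinh d}{\cosh u\cosh g}\ge\frac{d^2}{(1+2|d|)\cosh^2g}.\tag{A1}$$

Put $\bar d=\mathbb Ed$ and

$$\varsigma^2=\operatorname{Var}d=\sum_j(w_j-w_j^*)^2\operatorname{sech}^2\gamma_j\le4\beta^2 .$$

We may assume $\varsigma>0$. By Cauchy–Schwarz and $\cosh^2g\le\cosh2g$,

$$\mathbb E\mathcal D\ge\frac{(\mathbb Ed^2)^2}{\mathbb E[d^2(1+2|d|)\cosh2g]}.\tag{A2}$$

Let $\mathbb E_\pm$ refer to the product measures with fields $\gamma_j\pm2w_j^*$. For $\varphi\ge0$, Hoeffding's lemma gives

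$$\mathbb E[\varphi\,e^{\pm2g}]\le e^{2|\mathbb Eg|+2\beta^2}\,\mathbb E_\pm\varphi .$$

For $|t|\le2\beta$ we have $\operatorname{sech}^2(\gamma+t)\le e^{4\beta}\operatorname{sech}^2\gamma$. Hence $\operatorname{Var}_\pm d\le C_\beta\varsigma^2$, and

$$|\mathbb E_\pm d-\bar d|\le C_\beta\sum_j|w_j-w_j^*|\,|w_j^*|\operatorname{sech}^2\gamma_j\le C_\beta\varsigma .$$

The centred summands of $d$ are independent and bounded by $4\beta$, so the fourth central moment of $d$ under $\mathbb E_\pm$ is at most $C_\beta\varsigma^2$. It follows that

$$\mathbb E_\pm d^2\le C_\beta\,\mathbb Ed^2,\qquad \mathbb E_\pm d^4\le C_\beta(1+\bar d^2)\,\mathbb Ed^2,$$

and by Cauchy–Schwarz $\mathbb E_\pm|d|^3\le C_\beta(1+|\bar d|)\,\mathbb Ed^2$. Substituting in (A2),

$$\mathbb E\mathcal D\ge c_\beta e^{-2|\mathbb Eg|}\,\frac{\bar d^2+\varsigma^2}{1+|\bar d|}.$$

The fraction is at least $\varsigma^2/2$ if $|\bar d|\le1$. Otherwise it is at least $1/2\ge\varsigma^2/(8\beta^2)$. ∎

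## Appendix B: Networks with frozen spins

We prove Theorem 2(b) by Assouad's method. Put

$$M=\lfloor N/2\rfloor,\qquad A=2\log(T/N),\qquad m=\lfloor M/(4A^2)\rfloor .$$

In the stated range of $T$, $N$ is large and $m\ge M/(8A^2)$.

Take $M$ source spins with field $1$ and no incoming couplings, started from their stationary law. They are independent in space and time, with mean $\tanh1$. Couple $m$ further spins to the sources by

$$J_{ij}=A/M+Z_{ij},\qquad Z_{ij}=\pm c_0/\sqrt M,$$

with independent uniform signs. All other parameters are zero, and all spins other than the sources start at $+1$.

The constant block has operator norm $A\sqrt{m/M}\le1/2$. The standard bound for matrices with independent bounded centred entries [13] gives $\|Z\|_{\rm op}\le1/2$ with probability at least $1-2e^{-M}$, for a small absolute $c_0$. On this event the model belongs to $\mathcal B_\beta$.

Flipping the sign of $Z_{ij}$ changes only $g_i$, by $2c_0/\sqrt M$ in absolute value. Since $\operatorname{sech}^2t\le4e^{-2t}$, the Kullback–Leibler divergence between the two laws of the trajectory is at most $C(T/M)\,\mathbb Ee^{-2g_i}$. Averaging over the signs as well, Hoeffding's lemma gives

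$$\mathbb Ee^{-2g_i}\le e^{-2A\tanh1+2A^2/M+2c_0^2}\le Ce^{-A}.$$

The mean divergence is thus at most $CN/T$. By Pinsker's inequality, the mean total variation distance is at most $1/2$ once $T/N$ is large.

For two equally likely values at distance $2a$, every estimator has mean squared error at least $a^2(1-\mathrm{TV})$. Summing over the $mM$ entries, the Bayes risk on this block is at least $c_0^2m/2$.

Clipping each estimate to the interval between the two possible values can only reduce its error, and it bounds the loss on the block by $4c_0^2m$. Models outside $\mathcal B_\beta$ therefore contribute at most $8c_0^2me^{-M}$. The supremum of the risk over $\mathcal B_\beta$ is at least $cm\ge c'N/\log^2(T/N)$. ∎

## Appendix C: The limit of weak couplings

We prove Lemma 4. Let $\|w\|_\infty\le\delta\le1$. The constants implied by $O(\cdot)$ depend on $\beta$ and $p$. Expanding (2) and (3),

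$$\ell_j=w_j/\sqrt{p_j}+O(|w_j|^3),\qquad b_j=\sqrt{p_j}+O(w_j^2).$$

From (4), $\log\Gamma=V(w)/2+O(\delta^2)$, which gives the first claim for small $\delta$. Under $Q_x$,

$$\mathbb EL-u=\sum_j(\ell_jb_j-w_j)x_j=O(\delta),\qquad \operatorname{Var}L=\sum_j\ell_j^2(1-b_j^2)=V(w)+O(\delta^2).$$

We use the mean central limit theorem [14]. If $X_j$ are independent and centred with total variance $\nu^2>0$, $Z$ is standard Gaussian and $\varphi$ is 1-Lipschitz, then

$$\Big|\mathbb E\varphi\Big(\sum_jX_j\Big)-\mathbb E\varphi(\nu Z)\Big|\le C\nu^{-2}\sum_j\mathbb E|X_j|^3 .$$

Here $|X_j|\le2|\ell_j|=O(\delta)$. So, uniformly in $h$, $x$ and 1-Lipschitz $\varphi$,

$$\mathbb E_{Q_x}\varphi(L-u)=\mathbb E\varphi\big(\sqrt{V(w)}\,Z\big)+O(\delta),$$

the case of zero variance being immediate. Since $\cosh L\le e^{|L-u|}\cosh u$,

$$\psi\cosh u\ge\mathbb Ee^{-|L-u|}\ge\frac{c}{\sqrt{1+V(w)}}-O(\delta).$$

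Since $\operatorname{sech}$ is bounded, integrable and 1-Lipschitz,

$$\psi\le\mathbb E\operatorname{sech}\big(u+\sqrt{V(w)}\,Z\big)+O(\delta)\le\frac{C}{\sqrt{1+V(w)}}+O(\delta).$$

As $V(w)\le\beta^2/p$, the error terms are absorbed when $\delta\le\delta_{\beta,p}$. ∎

## Appendix D: The least favourable inputs

We prove the lower bound of Theorem 3. Take $P_0,\ell,b,I$ from Proposition 1 at $w=w^0$. The exact minimizer $k$ in that proposition need not be bounded uniformly in $N$, so we first replace it by a bounded function.

**1. Bounded scores.** We have $\|\ell\|\le\sinh\beta/\sqrt p$ and $\mathbb E_0L^2\le\|\ell\|^2+\|\ell\|^4$. Jensen's inequality gives $I\ge\prod_j\cosh^{-2}\ell_j\ge e^{-\|\ell\|^2}$.

By Weierstrass's theorem, $\tanh$ can be approximated on any interval by a real trigonometric polynomial bounded by $2$ on the whole line. With Chebyshev's inequality, we can therefore choose a real finite sum $q(t)=\sum_\omega c_\omega e^{\mathrm i\omega t}$, depending only on $\beta$ and $p$, such that

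$$\mathbb E_0(\tanh L-q(L))^2\le I .$$

Define

$$\Pi_\omega(x)=\prod_l\Big(\cos\omega\ell_l+\frac{\mathrm ix_l}{b_l}\sin\omega\ell_l\Big),\qquad r_{j,\omega}=\frac{x_j\cos\omega\ell_j+\mathrm ib_j\sin\omega\ell_j}{\cos\omega\ell_j+\mathrm ix_jb_j^{-1}\sin\omega\ell_j},$$

and the real functions

$$\phi_j(x,y)=yx_j-\sum_\omega c_\omega\Pi_\omega(x)\,r_{j,\omega}.$$

After the denominator is cancelled, $\Pi_\omega r_{j,\omega}$ is multilinear in $x$. Its value at $x=b\sigma$ is $b_j\sigma_je^{\mathrm i\omega L}$. So $\tilde\phi_j(b\sigma,y)=b_j\sigma_j(y-q(L))$, and (13) gives

$$\mathbb E_0\big[\mathbb E_0(\phi_j\mid s,y)^2\big]=b_j^2\big(I+\mathbb E_0(\tanh L-q(L))^2\big)\le2b_j^2I.\tag{D1}$$

We have $|\Pi_\omega|^2\le e^{\omega^2\|\ell\|^2/p}$. The denominator of $r_{j,\omega}$ has modulus at least one, which gives $|r_{j,\omega}-x_j|\le|\omega\ell_j|/\sqrt p$. Hence, for all $a\in\mathbb R^N$,

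$$|\phi_j|\le C_{\beta,p},\qquad |a\cdot\phi|\le C_{\beta,p}\big(|a\cdot x|+\|a\|\big).\tag{D2}$$

**2. The family.** For $\|a\|_\infty\le r/\sqrt N$, let $P_a\propto e^{a\cdot\phi}P_0$. Under $P_a$, the target has field $(w^0+a)\cdot x$. For small $r=r_{\beta,p}$ these parameters lie in $\mathcal W$, because $\delta\ge N^{-1/2}$ and $V(w^0)=V-1$.

Under $U$, the variable $a\cdot x$ is sub-Gaussian with variance proxy $\|a\|^2\le r^2$. By (D2), $\mathbb E_U(e^{\pm a\cdot\phi}-1)^4\to0$ as $r\to0$, uniformly in $N$ and $a$. Every fixed moment of $dP_0/dU$ and of its inverse is bounded in terms of $\beta$. Consequently $\|P_a-P_0\|_1\to0$ uniformly as $r\to0$. Also, for small $r$,

$$\mathbb E_U\big[(dU/dP_a)^2\big]\le C_\beta.\tag{D3}$$

**3. Fisher information.** The information $I_j(a)$ on $a_j$ in one observation $(s,y)$ satisfies

$$I_j(a)\le\mathbb E_a\big[\mathbb E_a(\phi_j\mid s,y)^2\big]=\sup_F\mathbb E_a[2F\phi_j-F^2].$$

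The supremum is over functions $F(s,y)$ bounded by $\|\phi_j\|_\infty$. By (D2), it differs from its value at $a=0$ by at most $C_{\beta,p}\|P_a-P_0\|_1$. Since $b_j^2I\ge c_{\beta,p}$, (D1) gives

$$I_j(a)\le3b_j^2I\tag{D4}$$

for a sufficiently small $r=r_{\beta,p}$.

**4. Excitation.** For $\theta\in\mathcal W$ and $d=u-g$, we have $\mathbb E_Ud^2=\|\theta-\theta^*\|^2$. By (A1) and Cauchy–Schwarz,

$$\|\theta-\theta^*\|^4\le\mathbb E_a\mathcal D\cdot\mathbb E_U\Big[d^2(1+2|d|)\cosh^2g\,\frac{dU}{dP_a}\Big].$$

By (D3), Hölder's inequality and the sub-Gaussian moments of $d$ and $g$ under $U$, the last factor is at most $C_\beta\|\theta-\theta^*\|^2$. So $\mathbb E_a\mathcal D\ge2\lambda_\beta\|\theta-\theta^*\|^2$ for some $\lambda_\beta>0$. This defines $\lambda_\beta$.

**5. The risk.** Suppose that the estimator receives $T+2$ independent observations from $P_a$. Give the $a_j$ independent priors with density $\rho^{-1}\cos^2(\pi a_j/(2\rho))$ on $[-\rho,\rho]$, where $\rho=r/\sqrt N$. Each has Fisher information $\pi^2/\rho^2$.

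The van Trees inequality [15] bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean information of the data. Apply it to $a_j$, conditionally on the other coordinates. By (D4), for $T\ge C_{\beta,p}N$,

$$\mathbb E(\hat w_j-w_j^*)^2\ge\frac1{3(T+2)b_j^2I+\pi^2N/r^2}\ge\frac1{4Tb_j^2I}.$$

For small $\delta$ we have $b_j^2\le2p_j$. By (14) and Lemma 4, $I\le Ce^{-V/2}/\sqrt V$. Summing over $j$ gives the claimed bound for the family $P_a$.

**6. Realization by a Kinetic Ising Model.** Let $\mu_a$ be the law of $x$ under $P_a$; it has full support. For large $m$, choose a map $\chi:\{\pm1\}^m\to\{\pm1\}^N$ that sends the uniform law to a law close to $\mu_a$. Build three layers:

- $m$ hidden spins $\zeta$ with zero local field;
- for each $\nu\in\{\pm1\}^m$, a hidden spin $e_\nu$ with field $A(\nu\cdot\zeta-m+1)$;
- the inputs, where $x_j$ has field $A\sum_\nu\chi_j(\nu)(1+e_\nu)/2$.

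The target has field $(w^0+a)\cdot x$ and acts on no spin. As $A\to\infty$, $x(t)=\chi(\zeta(t-2))$ with probability tending to one.

The network is layered, so in its stationary state the pairs $(x(t),y(t+1))$ are independent and identically distributed, and $x(t)$ is independent of $\mathcal F_{t-3}$. The record involves at most $T+2$ of these pairs.

The law of $x(t)$ can be made arbitrarily close to $\mu_a$, and in particular at least $\mu_a/2$ pointwise. By step 4, the network then lies in $\mathcal C_{\lambda_\beta}$. The record takes finitely many values, so the risk of a given estimator is continuous in the law of the inputs. The bound of step 5 therefore holds for the supremum over $\mathcal C_{\lambda_\beta}$. ∎
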